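# Universal Bilinear Scoring Functions for Knowledge Graph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—The bilinear scoring function that works best varies from one knowledge graph (KG) to another, so AutoBLM searches a space of $K\times K$ structure matrices anew for each KG. We ask how many embedding dimensions this search can save, compared with one structure matrix fixed before any KG is seen. We show that the saving is asymptotically negligible. One explicit structure of dimension $d+O_K(\sqrt d)$ can rank at least as well as every candidate of dimension $d$, on every KG. If the scores must be matched exactly, the answer changes, and we determine it. One structure with entity dimension $(2+\varepsilon)d$ and relation dimension $d$ reproduces every candidate, and even every block model with a shared real core. No trilinear scoring function does so when the two dimensions add up to less than $3d$. The ranking result extends to multi-hop queries. It requires $d$ to be large: at $d=K$, a fixed scoring function needs dimension $\Omega(K^{4/3})$.

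**Index Terms**—Knowledge graph, Graph embedding, Automated machine learning, Tensor degeneration

## 1 Introduction

A knowledge graph (KG) is a set of triples $(h,r,t)$, each stating that relation $r$ links the head entity $h$ to the tail entity $t$. An embedding model assigns vectors to entities and relations, and ranks triples by a *scoring function* of these vectors. Among the most successful are the bilinear models (BLMs) DistMult [3], ComplEx [4], Analogy [5], SimplE [6] and QuatE [7].

Zhang, Yao and Kwok [1], extending [2], describe each of these models by a small *structure matrix*. Their method, AutoBLM, searches over all $K\times K$ structure matrices. It finds different structures on different KGs, and a structure found on one KG is usually worse on another. This suggests that the scoring function has to depend on the KG.

However, a fixed structure can make up for a poor fit by using longer embeddings. This leads to our question: *how many embedding dimensions is the search worth?* Direct simulations of all candidates multiply the dimension by a factor of order $K$. As the candidates are numerous and unrelated, one might expect such a factor to be necessary. We show that it is not. Our contributions are as follows.

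- We construct one structure matrix that matches the rankings of all candidates with only $O_K(\sqrt d)$ additional dimensions (Proposition 1). For multi-hop queries, $O_K(d^{2/3})$ suffice (Proposition 3).
- We determine the asymptotic price of matching the scores exactly. With the relation dimension unchanged, the entity dimension must double, and doubling is enough, for every $K\ge3$ (Propositions 2 and 4).
- We show that none of the five human-designed models can replace our structure (Proposition 5), and that search can save a polynomial factor when $d$ is small (Proposition 6).

These results concern what the models can represent. They make no claim about training.

**Notations.** The sets of entities and relations are $\mathcal E$ and $\mathcal R$, and their embedding dimensions are $d_E$ and $d_R$. We use $h,r,t$ also for the embeddings. We write $[n]=\{1,\dots,n\}$, and $\mathbf 1_i$ is the $i$th standard basis vector. Vectors are padded with zeros when needed.

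## 2 Background and Related Works

### 2.1 Scoring Functions for Knowledge Graphs

A *core* is a trilinear form $W(h,r,t)$ on $\mathbb R^{d_E}\times\mathbb R^{d_R}\times\mathbb R^{d_E}$. Given embeddings of finite sets $\mathcal E$ and $\mathcal R$, its values on all triples form a *score tensor*. Each entity has one embedding, used both as head and as tail.

The search space of [1] is $\mathcal A_K=\{0,\pm1,\dots,\pm K\}^{K\times K}$. For $A\in\mathcal A_K$ and $h,r,t\in\mathbb R^K$, put
$$[g(A,r)]_{ij}=\operatorname{sign}(A_{ij})\,r_{|A_{ij}|},\qquad T_A(h,r,t)=h^\top g(A,r)\,t,$$
where $r_0=0$. At dimension $d=mK$, an embedding has $K$ chunks of length $m$. We collect the $x$th coordinates of the chunks in a vector $h_x\in\mathbb R^K$, and call $x$ a *site*. The scoring function of [1] is then $f_A=T_A^{\oplus m}$, where
$$T^{\oplus m}(h,r,t)=\sum\nolimits_{x=1}^m T(h_x,r_x,t_x).$$
The score of an $L$-hop query with relations $r^{(1)},\dots,r^{(L)}$ is
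$$\sum\nolimits_{x} h_x^\top g(A,r^{(1)}_x)\cdots g(A,r^{(L)}_x)\,t_x .$$

As in [1], the *filtered rank* of a true answer is one plus the number of false answers that score at least as high. The mean reciprocal rank (MRR) and H@$k$ are computed from these ranks.

### 2.2 Comparing and Simulating Models

**Subsumption.** The closest work is by Wang, Gemulla and Li [8], who ask at what size one model produces all rankings of another. They show that RESCAL subsumes several BLMs, but RESCAL has $d^2$ parameters per relation. Hayashi and Shimbo [9] convert between HolE and ComplEx.

For all of $\mathcal A_K$, there are two direct simulations. Giving each term its own SimplE block costs $d_E=d_R=2Kd$, and using RESCAL at each site costs $d_E=d$, $d_R=Kd$. TuckER [10] and MEI [11] learn a real core from the KG, which is a continuous form of the search. We know of no earlier fixed core whose overhead factor is independent of $K$.

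**Universal tensors.** Our two notions of simulation are the restriction and degeneration of algebraic complexity [12], with equal head and tail maps. Kaski and Michałek [13] construct tensors that are universal for Kronecker powers, up to polynomial factors. We need direct sums and the leading constant. That many copies can make every function cheap is known for branching programs [15] and secret sharing [16].

**Tools.** Rescaling with square exponents goes back to Strassen [12], and shifts are also used to separate summands in recent work on matrix multiplication [14]. Lemma 1 uses a private information retrieval (PIR) code in the sense of Fazeli, Vardy and Yaakobi [17]. Lemma 2 borrows the idea of building batch codes from graphs without short cycles [18]. Proposition 2 uses the commutator identity of Calogero–Moser matrices [19].

## 3 Universal Bilinear Model

### 3.1 Reproducing and Covering

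**Definition 1.** A core $W$ *reproduces* a core $T$ if every score tensor of $T$ is a score tensor of $W$. It *covers* $T$ if every score tensor of $T$ is a limit of score tensors of $W$.

Taking basis vectors as embeddings shows that $W$ reproduces $T$ if and only if there are linear maps $P,Q$ with
$$T(h,r,t)=W(Ph,Qr,Pt).\tag{1}$$

Covering is enough for link prediction. A score tensor has finitely many entries, so every nearby tensor preserves all strict inequalities among them. Hence, if $W$ covers $T$, any trained model of $T$ can be replaced by a model of $W$ in which *no filtered rank is larger*. This holds for training, validation and test triples simultaneously.

### 3.2 Matching the Rankings

Adding up all candidates gives just another core, from which they cannot be separated again. The remedy is to let each candidate read the relation embedding at its own offset. For two candidates, consider
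$$\sum\nolimits_{x=1}^m \big[T_0(h_x,r_x,t_x)+T_1(h_x,r_{x+1},t_x)\big],$$
which has one extra relation site. Multiply $r_x$ by $\delta^{2x}$, and multiply $h_x$ and $t_x$ by $\delta^{-x}$. The first term is unchanged and the second gains a factor $\delta^2$. Thus the embeddings decide which candidate dominates.

For more candidates, we place the sites in the plane and the offsets on a parabola. The resulting core is not yet a structure matrix, because each entry involves several relation coordinates. We repair this by storing a few partial sums of entity coordinates. Each coordinate can then be read in many disjoint ways, one for each term. The proof of the following Proposition is in Appendix A.1.

**Proposition 1.** *Let $A_0,\dots,A_{n-1}\in\mathcal A_K$ with $n\ge2$, let $d=mK$, and let*
$$N=\Big\lfloor\big(\sqrt d+\sqrt{Kn^3}\big)^2\Big\rfloor .$$
*There is a structure matrix $B\in\mathcal A_N$ such that $f_B$ at dimension $N$ covers every $f_{A_j}$ at dimension $d$.*

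Taking the whole search space, so that $n=(2K+1)^{K^2}$, gives $N=d+O_K(\sqrt d)$. The structure can also be fixed independently of $d$.

**Corollary 1.** *For every $K$ and $\varepsilon>0$, there is one structure matrix $B$ with the following property for all sufficiently large $d=mK$. On every KG, every $d$-dimensional model with a structure in $\mathcal A_K$ can be replaced by a model with structure $B$ and dimension at most $(1+\varepsilon)d$, without increasing any filtered rank.*

### 3.3 Matching the Scores

Proposition 1 takes a limit and handles a finite list. The next result is exact and handles all real cores, including those learned by MEI with a shared core [11]. The relation embeddings are not changed. Each entity stores its embedding together with a reweighted copy, and the weights determine the core. The proof is in Appendix A.2.

**Proposition 2.** *For every $K$ and $\varepsilon>0$, there are $d=mK$, $N\le(2+\varepsilon)d$ and $B\in\mathcal A_N$ such that:*

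1. *$B$ uses only the first $d$ relation coordinates;*
2. *for every real core $T$ on $\mathbb R^K\times\mathbb R^K\times\mathbb R^K$, there is a linear map $P_T$ with*
$$T_B(P_Th,\,r,\,P_Tt)=T^{\oplus m}(h,r,t).$$

With more sites, the same $B$ serves every multiple of $d$.

### 3.4 Multi-Hop Query

For longer queries, the stored partial sums must be recomputed after each hop. This costs slightly more. The proof is in Appendix A.3.

**Proposition 3.** *For $d=mK$, there is $B\in\mathcal A_N$ with $N=d+O_K(d^{2/3})$ such that the following holds for every $L\ge1$ and $A\in\mathcal A_K$. The $L$-hop scores of any $d$-dimensional model with structure $A$ are a limit of $L$-hop scores of $N$-dimensional models with structure $B$.*

Here the entity embeddings depend on $L$, but $B$ does not.

## 4 Lower Bounds

### 4.1 Exact Scores

Proposition 2 is optimal, even among arbitrary real cores. Two candidates suffice to show this. For $K\ge3$, let $D$ be DistMult, and let $S\in\mathcal A_K$ be given by
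$$T_S(h,r,t)=\sum\nolimits_{i=1}^K r_i\,(h_it_{i+1}-h_{i+1}t_i),$$
with indices modulo $K$. The proof is in Appendix A.4.

**Proposition 4.** *Let $K\ge3$. A core that reproduces both $f_D$ and $f_S$ at dimension $d$ has $d_R\ge d$ and $d_E+d_R\ge3d$.*

Thus the least value of $d_E+d_R$ that reproduces all of $\mathcal A_K$ is $(3+o(1))d$. For covering, $(2+o(1))d$ suffices.

### 4.2 Human-Designed Models

In all five models named in Section 1, the transpose of a relation matrix is again a relation matrix. This lets them express the inverse of every relation, but it rules them out as the structure in Corollary 1's covering argument. The proof is in Appendix A.5.

**Proposition 5.** *Let $K\ge3$, and suppose that the set of matrices $g(B,r)$ is closed under transposition. If $f_B$ at dimension $d'$ covers both $f_D$ and $f_S$ at dimension $d$, then $d'\ge2d$.*

### 4.3 Small Dimensions

When $d$ is small, the structure matrix can itself store the KG, and search is then valuable even for rankings. The proof is in Appendix A.6.

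**Proposition 6.** *Let $K\ge8$ and $u=\lfloor K^{1/3}\rfloor$. Every KG with $u^2$ entities and $u^2$ relations is fitted exactly by some $A\in\mathcal A_K$ at dimension $d=K$. Any one core that attains MRR $1$ on all these (nonempty) KGs has*
$$d_E+d_R>u^2(u^2-1)/18=\Omega(K^{4/3}).$$

Hence the additive term in Proposition 1 must depend on $K$.

## 5 Conclusion

In this paper, we measured the value of scoring function search in embedding dimensions. For rankings it is a lower-order term, and for exact scores it is a factor of two in the entity dimension. At large dimensions, the choice of structure can thus be moved into the embeddings.

The constructions are not a practical substitute for AutoBLM. They use many more than $K$ chunks, and become efficient for the whole search space only at dimensions exponential in a power of $K$. The embeddings in Proposition 1 also have very unequal scales. We have not determined whether $\sqrt d$ is the optimal additive term. For exact scores under the constraint $d_E=d_R$, our bounds place the optimal factor between $3/2$ and $2$.

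## References

[1] Y. Zhang, Q. Yao, J. T. Kwok. Bilinear scoring function search for knowledge graph learning. arXiv:2107.00184.

[2] Y. Zhang, Q. Yao, W. Dai, L. Chen. AutoSF: Searching scoring functions for knowledge graph embedding. ICDE, 2020.

[3] B. Yang et al. Embedding entities and relations for learning and inference in knowledge bases. ICLR, 2015.

[4] T. Trouillon et al. Knowledge graph completion via complex tensor factorization. JMLR, 2017.

[5] H. Liu, Y. Wu, Y. Yang. Analogical inference for multi-relational embeddings. ICML, 2017.

[6] S. M. Kazemi, D. Poole. SimplE embedding for link prediction in knowledge graphs. NeurIPS, 2018.

[7] S. Zhang, Y. Tay, L. Yao, Q. Liu. Quaternion knowledge graph embeddings. NeurIPS, 2019.

[8] Y. Wang, R. Gemulla, H. Li. On multi-relational link prediction with bilinear models. AAAI, 2018.

[9] K. Hayashi, M. Shimbo. On the equivalence of holographic and complex embeddings for link prediction. ACL, 2017.

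[10] I. Balažević, C. Allen, T. Hospedales. TuckER: Tensor factorization for knowledge graph completion. EMNLP, 2019.

[11] H.-N. Tran, A. Takasu. Multi-partition embedding interaction with block term format for knowledge graph completion. ECAI, 2020.

[12] V. Strassen. Relative bilinear complexity and matrix multiplication. J. Reine Angew. Math., 1987.

[13] P. Kaski, M. Michałek. A universal sequence of tensors for the asymptotic rank conjecture. arXiv:2404.06427.

[14] M. L. Doğan, V. Lysikov, K. Sakabe, M. Walter. Tensor value and the 9/4 bound for matrix multiplication. arXiv:2611.09716.

[15] A. Potechin. A note on amortized branching program complexity. CCC, 2017.

[16] B. Applebaum, B. Arkis. On the power of amortization in secret sharing. TCC, 2018.

[17] A. Fazeli, A. Vardy, E. Yaakobi. PIR with low storage overhead: Coding instead of replication. arXiv:1505.06241.

[18] A. S. Rawat, Z. Song, A. G. Dimakis, A. Gál. Batch codes through dense graphs without short cycles. IEEE Trans. Inf. Theory, 2016.

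[19] D. Kazhdan, B. Kostant, S. Sternberg. Hamiltonian group actions and dynamical systems of Calogero type. Comm. Pure Appl. Math., 1978.

[20] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc., 1968.

[21] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

## Appendix A: Proofs

We use Bertrand's postulate: for every real $z\ge1$, there is a prime in $[z,2z]$.

### A.1 Proposition 1

#### A.1.1 Auxiliary Lemma

Call a core *local with parameters $(m,a,b,\mu)$* if it has the form
$$W(h,r,t)=\sum\nolimits_{x\in X}h_x^\top M_x(r)\,t_x,\tag{2}$$
where $|X|=m$, $h_x,t_x\in\mathbb R^a$ and $r\in\mathbb R^b$, and each entry of $M_x(r)$ is a sum of at most $\mu$ terms $\pm r_c$. Repeated terms are allowed.

**Lemma 1.** *Let $W$ be local with parameters $(m,a,b,\mu)$, let $p\ge\max(\mu,\sqrt m)$ be prime, and let $N\ge\max(a(m+\mu p),b)$. There are $B\in\mathcal A_N$, using only the first $b$ relation coordinates, and a linear map $P$ such that $T_B(Ph,r,Pt)=W(h,r,t)$.*

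*Proof.* Identify $X$ with a subset of $\mathbb F_p^2$. Let $\Lambda$ be the set of the $\mu p$ lines with slopes $1,\dots,\mu$, and let $\ell_s(x)$ be the line of slope $s$ through $x$. We use entity coordinates $(i,x)$ and $(i,\ell)$, for $i\in[a]$, $x\in X$ and $\ell\in\Lambda$. Define
$$(Pe)_{(i,x)}=e_{x,i},\qquad (Pe)_{(i,\ell)}=\sum\nolimits_{y\in\ell\cap X}e_{y,i}.$$
For each $s\in[\mu]$, we have
$$e_{x,i}=(Pe)_{(i,\ell_s(x))}-\sum\nolimits_{y\in\ell_s(x)\cap X,\ y\ne x}(Pe)_{(i,y)}.\tag{3}$$
Let $R(i,x,s)$ be the set of coordinates on the right of (3). Two lines through $x$ have no other common point. So, for fixed $x$, these sets are pairwise disjoint as $(i,s)$ varies.

We now fill column $(j,x)$ of $B$. For each $i$ and $s$ such that $[M_x(r)]_{ij}$ has an $s$th term, write this term as $\sigma r_c$ with $\sigma=\pm1$. Put $\sigma c$ in row $(i,\ell_s(x))$, and put $-\sigma c$ in the other rows of $R(i,x,s)$. By disjointness, no cell is written twice. All remaining cells are zero.

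By (3), coordinate $(j,x)$ of $(Ph)^\top g(B,r)$ equals $[h_x^\top M_x(r)]_j$, and all its other coordinates vanish. Multiplying by $Pt$ gives (2). ∎

#### A.1.2 Proof of Proposition 1

*The core.* Let $q=\lceil\sqrt{m/n}\rceil$. Identify the $m$ sites with a subset $X$ of $[q]\times[nq]\subset\mathbb Z^2$. Put $v_s=(s,s^2)$ for $0\le s<n$, and let $Y=\bigcup_s(X+v_s)$. For $r=(r_y)_{y\in Y}$ with $r_y\in\mathbb R^K$, define
$$M_x(r)=\sum\nolimits_{s=0}^{n-1}g(A_s,\,r_{x+v_s}).\tag{4}$$
The core $W$ in (2) is then local with parameters $(m,K,K|Y|,n)$.

*Its size.* The first coordinate of a point of $Y$ takes at most $q+n-1$ values. The second takes at most $nq+(n-1)^2\le n(q+n-1)$ values. Hence
$$|Y|\le n(q+n-1)^2\le(\sqrt m+n^{3/2})^2 .$$
Choose a prime $p$ between $\max(n,\sqrt m)$ and twice this number. Since $n\ge2$,
$$m+np\le m+\max(2n^2,\,2n\sqrt m)\le(\sqrt m+n^{3/2})^2 .$$
Thus the integers $K|Y|$ and $K(m+np)$ are at most $N$. By Lemma 1, some $B\in\mathcal A_N$ reproduces $W$. It remains to show that $W$ covers each candidate.

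*Selecting a candidate.* Fix $j$, and define the linear function $\omega(y)=y_2-2jy_1$. Then
$$\omega(v_s-v_j)=s^2-j^2-2j(s-j)=(s-j)^2 .$$
Let $(r_x)_{x\in X}$ be a relation embedding for $A_j$, and set $r_z=0$ for $z\notin X$. For $\delta>0$ and $y\in Y$, put
$$r^\delta_y=\delta^{2\omega(y-v_j)}\,r_{y-v_j}.$$
Substituting this in (4) gives
$$\delta^{-2\omega(x)}M_x(r^\delta)=\sum\nolimits_s\delta^{2(s-j)^2}g(A_s,\,r_{x+v_s-v_j}).\tag{5}$$
As $\delta\to0$, the right side tends to $g(A_j,r_x)$. Replace each entity embedding $e$ by $e^\delta$, where $e^\delta_x=\delta^{-\omega(x)}e_x$. Then $W(h^\delta,r^\delta,t^\delta)\to f_{A_j}(h,r,t)$ for every triple. ∎

#### A.1.3 Proof of Corollary 1

Apply Proposition 1 to all of $\mathcal A_K$, at a dimension $d_0$ so large that $N\le(1+\varepsilon/2)d_0$. Let $c=\lceil d/d_0\rceil$. A score tensor of $f_A$ at dimension $d$ is a sum of $c$ score tensors of $f_A$ at dimension $d_0$. Hence $f_B$ at dimension $cN$ covers $f_A$ at dimension $d$. For large $d$ we have $cN\le(1+\varepsilon)d$, and Section 3.1 gives the claim about ranks. ∎

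**Remark.** The matrix $B$ can be made non-degenerate in the sense of [1, Definition 5]. Add $k=\lceil\sqrt N\rceil+1$ rows, columns and values, so that $k^2\ge N+k$. Give every row one entry with a new value in a new column. Use every new value, and never repeat a (column, value) pair. Put each unused old value in one of the $k^2-k\ge N$ empty cells of the new corner.

Every head coordinate and every relation coordinate can now be read off as a score, so the matrix is non-degenerate. Padding the embeddings with zeros recovers $f_B$.

### A.2 Proposition 2

*Extending the embeddings.* Let $n=K^3$, and let $T_1,\dots,T_n$ be the monomials $h_\alpha r_\beta t_\gamma$ with $\alpha,\beta,\gamma\in[K]$. For an integer $q\ge1$, put $X=[q]^n$ and $G=\{0,1,\dots,q\}^n$.

For $0\le k\le q$ and $l\in[q]$, let $\kappa(k,l)$ be $1$ if $k=l$, be $-1$ if $k=0$, and be $0$ otherwise. Extend $e=(e_x)_{x\in X}$, where $e_x\in\mathbb R^K$, to $G$ by
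$$\bar e_y=\sum\nolimits_{x\in X}e_x\prod\nolimits_{i=1}^n\kappa(y_i,x_i).$$
Then $\bar e_x=e_x$ on $X$. Let $G_i(x)$ be the set of points of $G$ that differ from $x$ exactly in coordinate $i$. Since $\sum_k\kappa(k,l)=0$, the vectors $\bar e_y$ sum to zero along every axis-parallel line. Hence
$$\sum\nolimits_{y\in G_i(x)}\bar e_y=-e_x\qquad(x\in X).\tag{6}$$

*The core.* An entity vector of our core is a pair $(u,w)$ with $u,w\in(\mathbb R^K)^G$, and a relation vector is $r\in(\mathbb R^K)^X$. Define
$$W\big((u,w),r,(u',w')\big)=\sum_{i=1}^n\sum_{x\in X}\sum_{y\in G_i(x)}\frac{q!}{x_i-y_i}\Big[T_i(u_x,r_x,w'_y)-T_i(w_x,r_x,u'_y)\Big].$$

Given a real core $T=\sum_i\lambda_iT_i$, put $\phi(y)=\sum_i\lambda_iy_i/q!$. Map each entity embedding $e$ to the pair with $u_y=\bar e_y$ and $w_y=\phi(y)\bar e_y$. For head $h$, tail $t$ and $y\in G_i(x)$, the bracket equals
$$\big(\phi(y)-\phi(x)\big)\,T_i(h_x,r_x,\bar t_y)=\frac{\lambda_i(y_i-x_i)}{q!}\,T_i(h_x,r_x,\bar t_y).$$
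By (6), the value of $W$ is therefore
$$-\sum_{i,x}\lambda_i\sum_{y\in G_i(x)}T_i(h_x,r_x,\bar t_y)=\sum_{x\in X}T(h_x,r_x,t_x).$$
So $W$ reproduces $T^{\oplus q^n}$ with unchanged relation embeddings.

*The structure matrix.* Each entry of the relation matrix of $W$ is an integer multiple of one relation coordinate, with coefficient at most $q!$ in absolute value. For a prime $p\ge q!$, put $m=q^np^2$ and $d=mK$. Then $W^{\oplus p^2}$ is local with parameters $(p^2,\,2K(q+1)^n,\,d,\,q!)$.

Lemma 1 gives a structure matrix $B$ that reproduces $W^{\oplus p^2}$ with unchanged relation embeddings, and whose size $N$ satisfies
$$N/d=2\,(1+1/q)^n\,(1+q!/p).$$
Choose first $q$ and then $p$ large enough that this is at most $2+\varepsilon$. Composing the two entity maps gives $P_T$. ∎

### A.3 Proposition 3

#### A.3.1 Auxiliary Lemma

**Lemma 2.** *Let $W$ be local with parameters $(m,a,b,\mu)$, let $p\ge\max(\mu+1,m^{1/3})$ be prime, and let $N\ge\max(a(m+2(\mu+1)p^2),b)$. There are $B\in\mathcal A_N$ and a linear map $P$ such that, for all $L\ge1$,*
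$$(Ph)^\top g(B,r^{(1)})\cdots g(B,r^{(L)})\,Pt=\sum\nolimits_x h_x^\top M_x(r^{(1)})\cdots M_x(r^{(L)})\,t_x .$$

*Proof.* Identify $X$ with a subset of $\mathbb F_p^3$. Let $\Lambda$ consist of the $(\mu+1)p^2$ lines with directions $(1,s,s^2)$, for $0\le s\le\mu$. Any two or three of these directions are linearly independent, by the Vandermonde determinant.

We use coordinates $(i,x)$, $(i,\ell,0)$ and $(i,\ell,1)$. Say that $z$ *encodes* $e$ if
$$z_{(i,x)}=e_{x,i},\qquad z_{(i,\ell,0)}+z_{(i,\ell,1)}=\sum\nolimits_{y\in\ell\cap X}e_{y,i}.$$
Then (3) holds for $z$ along each line of $\Lambda$ through $x$, with the sum of two line coordinates in place of one. Thus, given $(j,x)$ and $\mu$ such lines, we can fill a column as in Lemma 1 so that it computes $[e_x^\top M_x(r)]_j$ from $z$.

Do this in column $(j,x)$, using any $\mu$ of the lines. In column $(j,\ell,1)$, do it for all $x\in\ell\cap X$ at once, using the $\mu$ lines through $x$ other than $\ell$. Leave all other columns zero.

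No cell is written twice. Indeed, if two lines chosen at different points of $\ell$ met, the direction of $\ell$ would lie in the span of at most two other directions.

Consequently, if $z$ encodes $e$, then $z^\top g(B,r)$ encodes $(e_x^\top M_x(r))_{x\in X}$ and vanishes on the coordinates $(i,\ell,0)$. Let $Pe$ be the encoding of $e$ that vanishes on the coordinates $(i,\ell,1)$, and apply this step $L$ times to $Ph$. In the final product with $Pt$, only the coordinates $(i,x)$ contribute. This gives the identity. ∎

#### A.3.2 Proof of Proposition 3

Apply Lemma 2 to the core (4) built from all $n=(2K+1)^{K^2}$ candidates, with $p\le2\max(n+1,m^{1/3})$. The required size is $d+O_K(d^{2/3})$.

Given $j$ and $L$, use the relation embeddings $r^\delta$ of Appendix A.1.2, and put $e^\delta_x=\delta^{-L\omega(x)}e_x$. At site $x$, the head and tail supply the factor $\delta^{-2L\omega(x)}$. Distribute it equally among the $L$ matrices. By (5), each of them tends to the corresponding matrix of $A_j$. ∎

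### A.4 Proposition 4

Let $(P_1,Q_1)$ and $(P_2,Q_2)$ be the maps in (1) for $f_D$ and $f_S$. We have $T_S(h,\mathbf 1_i,\mathbf 1_{i+1})=h_i$ and $T_S(\mathbf 1_i,r,\mathbf 1_{i+1})=r_i$. Hence $P_2$ and $Q_2$ are injective, and the same argument applies to $P_1$ and $Q_1$. In particular, $d_R\ge d$.

Define subspaces of $\mathbb R^d$ by $U=P_1^{-1}(\operatorname{im}P_2)$ and $V=Q_1^{-1}(\operatorname{im}Q_2)$. By injectivity,
$$\dim U\ge2d-d_E,\qquad \dim V\ge2d-d_R .$$
For $h,t\in U$ and $r\in V$, the value $W(P_1h,Q_1r,P_1t)=\sum_ih_ir_it_i$ is symmetric in $h$ and $t$. It is also skew-symmetric, because its arguments lie in the images of $P_2$ and $Q_2$. Therefore it is zero.

Take a basis of $U$ in reduced echelon form. The entrywise squares of its vectors are linearly independent, as their pivot coordinates show. By the previous paragraph, they are orthogonal to $V$. Thus
$$d\ge\dim U+\dim V\ge4d-d_E-d_R.\qquad∎$$

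### A.5 Proposition 5

The relation matrices of $f_B$ form a space of dimension at most $d'$ that is closed under transposition. It is thus the direct sum of a space of symmetric matrices and a space of skew-symmetric matrices. Call their dimensions $d_+$ and $d_-$.

View a score tensor as one $\mathcal E\times\mathcal E$ matrix for each relation. For $f_B$, the symmetric parts of these matrices span a space of dimension at most $d_+$, and the skew-symmetric parts span one of dimension at most $d_-$. Upper bounds on rank persist in limits.

With basis vectors as embeddings, $f_D$ has $d$ linearly independent symmetric matrices, and $f_S$ has $d$ linearly independent skew-symmetric ones. Hence $d'\ge d_++d_-\ge2d$. ∎

### A.6 Proposition 6

#### A.6.1 Auxiliary Lemma

The lower bound follows the sign-counting method of [21].

**Lemma 3** (Warren [20]). *Let $J\ge\nu$. Any $J$ real polynomials of degree at most $k$ in $\nu$ variables take at most $(4\mathrm ekJ/\nu)^\nu$ sign patterns in $\{\pm1\}^J$.*

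#### A.6.2 Proof of Proposition 6

Write $\mathcal E=[u^2]$ and $\mathcal R=[u]\times[u]$, and number the relations by $c(\alpha,\beta)\in[u^2]$. Index $u^3\le K$ rows and columns of $A$ by $\mathcal E\times[u]$. Set
$$A_{(h,\alpha),(t,\beta)}=c(\alpha,\beta)\quad\text{if }(h,(\alpha,\beta),t)\text{ is in the KG},$$
and set all other entries to zero. Embed entity $h$ as $\sum_\alpha\mathbf 1_{(h,\alpha)}$, and relation $(\alpha,\beta)$ as $\mathbf 1_{c(\alpha,\beta)}$. Then true triples score $1$ and all others score $0$.

For the lower bound, fix $\lfloor u^2/2\rfloor$ disjoint pairs $(t,t')$ of entities. For each pair and each $(h,r)$, consider the difference $W(h,r,t)-W(h,r,t')$. These are $J=u^4\lfloor u^2/2\rfloor$ polynomials of degree at most three in the $\nu=u^2(d_E+d_R)$ embedding coordinates.

There are $2^J$ KGs obtained by choosing one of the two triples in each difference. MRR $1$ forces each chosen triple to score strictly higher than the other, so all $2^J$ sign patterns occur.

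If $z=J/\nu\ge9$, Lemma 3 gives $2^z\le12\mathrm ez$, which is false. Hence $\nu>J/9$, and so $d_E+d_R>u^2(u^2-1)/18$. ∎
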